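# Optimal Sanov and PAC Sublevel-set Bounds for Discrete Random Variables

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine, up to universal constant factors, the worst-case probability that the empirical probability mass function (*pmf*) of $N$ samples leaves the Kullback–Leibler (KL) sublevel-set of size $t/N$. The constants do not depend on $N$, $t$ or the alphabet size $k$. The upper bound holds for all $N$, and it is attained at every $N$ above a constant multiple of $k+t$. For $k\ge4$ the answer is governed by a Poisson rate function, not by the chi-square limit. For $k=3$ it is $e^{-t}\sqrt{\ln(e+t)}$. We also give a probably approximately correct (PAC) bound that holds at all sample sizes simultaneously.**

## I. INTRODUCTION

Let $Y_1,Y_2,\ldots$ be i.i.d. with *pmf* $\mathbf w$ on $\mathcal Y=\{1,\ldots,k\}$, where $k\ge2$, and put $d\triangleq k-1$. Let $X_i$ count the occurrences of symbol $i$ in the first $N$ samples, so that the empirical *pmf* is $\hat{\mathbf w}=\mathbf X/N$. With $D(\mathbf v\|\mathbf w)\triangleq\sum_i v_i\ln(v_i/w_i)$, define

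$$\Gamma_\xi(\mathbf w)\triangleq\{\mathbf v:D(\mathbf v\|\mathbf w)\le\xi\},\qquad T=T_N\triangleq ND(\hat{\mathbf w}\|\mathbf w).\tag{1}$$

A uniform PAC sublevel-set bound is an upper bound on

$$\delta^*(N,k,t)\triangleq\sup_{\mathbf w}\mathbb P\{\hat{\mathbf w}\notin\Gamma_{t/N}(\mathbf w)\}=\sup_{\mathbf w}\mathbb P\{T>t\}.\tag{2}$$

Our goal is to find the order of $\delta^*$ itself. Let $\psi(x,\mu)\triangleq x\ln(x/\mu)-x+\mu$. This function is homogeneous of degree one, and

$$(\sqrt x-\sqrt\mu)^2\le\psi(x,\mu)\le(x-\mu)^2/\mu.\tag{3}$$

For $Z_\mu$ Poisson with mean $\mu$ and $0\le\lambda<1$, set

$$\Lambda(\lambda)\triangleq\sup_{\mu>0}\ln\mathbb E e^{\lambda\psi(Z_\mu,\mu)},\quad a\triangleq\sup_{\mu>0}\mathbb E\psi(Z_\mu,\mu),\quad\Lambda^*(v)\triangleq\sup_{0\le\lambda<1}\{\lambda v-\Lambda(\lambda)\}.\tag{4}$$

Numerically $a\approx0.58$, although no proof uses this value. Define

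$$B_k(t)\triangleq\begin{cases}e^{-t},&k=2,\\ e^{-t}\sqrt{\ln(e+t)},&k=3,\\[2pt] \dfrac{\exp(-d\,\Lambda^*(t/d))}{1+(t-ad)_+/\sqrt d},&k\ge4.\end{cases}\tag{5}$$

Our main result, Theorem VI.1, states that $\delta^*\le CB_k(t)$ always, and that $\delta^*\ge cB_k(t)$ whenever $N\ge C_0(k+t)$.

Throughout, $c,C,C_0,\ldots$ and the constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ are positive and universal. In proving upper bounds we assume that all $w_i>0$. This loses nothing, because the probability of a strict exceedance at one of finitely many sample sizes is lower semicontinuous in $\mathbf w$.

Section II reviews earlier bounds. Section III treats three and four symbols by counting lattice points, and Section IV studies a single tilted Poisson count. Section V combines them into a non-uniform bound. Section VI proves the main result, and Section VII extends the upper bound to all sample sizes at once.

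## II. PREVIOUS WORK

The method of types gives $\delta^*\le(N+1)^ke^{-t}$ [1]. Tope and Morris [2] covered the complement of the sublevel-set by halfspaces and obtained confidence $1-\delta$ with

$$N\xi=\tfrac32\ln(2/\delta)+\tfrac12\ln(2k)+k\ln\big(\log_2\log_2N+O(\sqrt k)\big).$$

Mardia et al. [3] reduced the method-of-types prefactor to about its square root. Agrawal [4] proved the bound

$$\delta^*\le e^{-t}(et/d)^d\qquad(t>d),\tag{6}$$

which is free of $N$. Guo and Richardson [5] sharpened it for finite $N$, with (6) as the limit of their bound. Concentration about the mean was established in [6], [7].

For a fixed $\mathbf w$ of full support, $2T$ converges in law to $\chi^2_d$ [8], and large and moderate deviations were studied in [9], [10]. These asymptotic results do not determine the supremum in (2). Manole and Ramdas [11] obtained time-uniform KL bounds from reverse submartingales, and we use their device in Section VII.

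We also borrow the chain-rule reduction of [3], [4], and the idea of Bahadur and Rao [12] of combining exponential tilting with a local estimate.

## III. SHELL BOUND

Put $p(x)\triangleq x^xe^{-x}/\Gamma(x+1)$, where $\Gamma(\cdot)$ is the gamma function and $p(0)=1$. The function $p$ decreases on $[0,\infty)$. Stirling's formula gives $p(x)\asymp(1+x)^{-1/2}$ and $p(x)\le(2\pi x)^{-1/2}$. With $\mu_i=Nw_i$,

$$\mathbb P\{\mathbf X=\mathbf x\}=\nu(\mathbf x)e^{-T(\mathbf x)},\quad\nu(\mathbf x)\triangleq\frac{\prod_ip(x_i)}{p(N)},\quad T(\mathbf x)=\sum_i\psi(x_i,\mu_i).\tag{7}$$

Comparison with an integral gives

$$\sum_{x\in\mathbb N_0:\ |\sqrt x-b|\le R}p(x)\lesssim R\qquad(b\ge0,\ R\ge1).\tag{8}$$

**Theorem III.1** *Three and Four Symbols*

For all $N$, $\mathbf w$ and $t\ge0$,

$$\mathbb P\{T>t\}\lesssim e^{-t}\sqrt{\ln(e+t)}\quad(k=3),\qquad\mathbb P\{T>t\}\lesssim e^{-t}\sqrt{1+t}\quad(k=4).$$

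*Proof. Theorem III.1*

By (7), it suffices to bound the $\nu$-mass of the shell $\{u\le T\le u+1\}$ by $C\sqrt{\ln(e+u)}$ and $C\sqrt{1+u}$ respectively, and then sum over $u=t,t+1,\ldots$. Since $\mathbf w$ is arbitrary, we may restrict to $x_1\le\cdots\le x_k$ at the cost of a factor $k!\le24$.

Call the last three counts $x\le y\le z$, and their sum $n$. For $k=4$ we fix $x_1$, so that $n=N-x_1$. Write $T=F(x,y)$, with $z=n-x-y$. The pairs $(x,y)$ are covered by the boxes

$$\Xi=\big([K-1,2K-2]\cap[0,n/3]\big)\times\big([L-1,2L-2]\cap[0,n/2]\big),$$

where $K\le L$ range over $1,2,4,\ldots$. Since $z\ge N/4$, each sorted point of $\Xi$ has $\nu$-mass $\lesssim(KL)^{-1/2}$, with an extra factor $p(x_1)$ when $k=4$. Let $\#\Xi$ be the number of integer points of $\Xi$ with $u\le F\le u+1$.

*One box.* Because $\partial_x^2\psi=1/x$, the function $F-x^2/(4K)-y^2/(4L)$ is convex on $\Xi$. Fix $x$, and let $g(x)$ be the minimum of $F(x,\cdot)$ in the box, attained at $y^*$. Put $v=u-g(x)$.

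Shell points with this $x$ require $v\ge-1$ and satisfy $|y-y^*|\le\sqrt{4L(v+1)}$. If $v\ge1$, convexity also gives $|F_y|\ge v/\sqrt{4L(v+1)}$ at these points. They therefore lie in two intervals of length $\lesssim\sqrt{L/(v+2)}$.

The function $g-x^2/(4K)$ is convex, being a partial minimum of a convex function. If $x_-$ and $x_+$ are the extreme integers with $g\le u+1$, then $u+1-g(x)\ge(x-x_-)(x_+-x)/(4K)$ between them. Hence

$$\#\Xi\lesssim K+\sqrt L\sum_{x:\,g(x)\le u+1}(u+2-g(x))^{-1/2}\lesssim\sqrt{KL}.\tag{9}$$

*Four symbols.* By (3), $|\sqrt{x_i}-\sqrt{\mu_i}|\le\sqrt{u+1}$ on the shell. Two values $x'\le x''$ of the same coordinate thus satisfy $x''\le2x'+8(u+1)$. Since $x,y\ge x_1$, each of $K$ and $L$ takes $\lesssim\ln(2+\frac{u+1}{1+x_1})$ values. By (9), the mass of the shell is

$$\lesssim\sum_{|\sqrt{x_1}-\sqrt{\mu_1}|\le\sqrt{u+1}}p(x_1)\ln^2\Big(2+\frac{u+1}{1+x_1}\Big)\lesssim\sqrt{u+1}.$$

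Here the terms with $x_1\le u+1$ are compared with an integral, and the others are bounded by (8).

*Three symbols.* We may assume $N\ge3$. As above, $K$ and $L$ each take at most $\ell\lesssim\ln(e+u)$ values. Put

$$\alpha=\ln\frac{K\mu_3}{N\mu_1},\qquad\beta=\ln\frac{L\mu_3}{N\mu_2}.$$

These run through progressions of step $\ln2$. The sums of $(1+|\alpha|)^{-1/2}$ over $K$ and of $(1+|\beta|)^{-1/2}$ over $L$ are therefore $\lesssim\sqrt\ell$.

For $L\ge2$, enlarge the $y$-range of the box by $1/4$ at each end. On the enlarged box $N/12\le z\le N$. Thus $F_y=\beta+O(1)$, and $F_x=\alpha+O(1)$ if $K\ge2$. Fix a large constant $C_1$.

*Case I: $L=1$ or $|\beta|\le C_1$.* There are $O(1)$ such $L$. If $K\ge2$ and $|\alpha|\ge C_1$, then $g(x+1)-g(x)=\alpha+O(1)$, so the sum in (9) is $\lesssim1+\sqrt{K/|\alpha|}$. For the other $K$ we use the last bound in (9). Every box in this case thus has mass

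$$\lesssim\sqrt{K/L}+K^{-1/2}+(1+|\alpha|)^{-1/2},$$

and the total is $\lesssim\sqrt\ell$.

*Case II: $L\ge2$ and $|\beta|>C_1$.* Now $|F_y|\ge|\beta|/2>1$, so $\#\Xi\le K$. We claim that also $\#\Xi\lesssim K/|\beta|+\sqrt L$. For this we may assume $K\ge2$.

Each counted point is within vertical distance $2/|\beta|$ of the level curve $F(x,\varphi(x))=u$ in the enlarged box. The domain of $\varphi$ consists of at most two intervals, because $F$ is convex along the top and bottom edges. Implicit differentiation gives $\varphi'=-F_x/F_y$ and

$$|\varphi''|=\frac1{|F_y|}\Big(\frac1x+\frac{\varphi'^2}{y}+\frac{(1+\varphi')^2}{z}\Big)\asymp\frac{\omega}{|\beta|},\qquad\omega\triangleq\frac1K+\frac{(\alpha/\beta)^2}{L}.$$

Each interval has length $h\le K$. Moreover $h|\alpha/\beta|\lesssim L$. This is clear if $|\alpha|<|\beta|$, and otherwise it follows from $|\varphi'|\asymp|\alpha/\beta|$. Therefore $h^2\omega\lesssim L$.

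Van der Corput's estimate [13, Thm. 2.2] states that $|\sum_xe^{2\pi if(x)}|\lesssim h\sqrt\theta+\theta^{-1/2}+1$ when $|f''|\asymp\theta$ on an interval of length $h$. Thus

$$\Big|\sum_xe^{2\pi ij\varphi(x)}\Big|\lesssim\sqrt L+\sqrt{K|\beta|/j}\qquad(1\le j\le|\beta|).$$

Let $H=\lfloor|\beta|/8\rfloor$. The Fejér kernel $\sum_{|j|<H}(1-|j|/H)e^{2\pi ijv}$ is nonnegative, and it is $\gtrsim H$ within $2/|\beta|$ of an integer. Summing it over $v=\varphi(x)$ and dividing by $H$ proves the claim.

The mass of the box is consequently

$$\lesssim\frac{K/|\beta|+\min(K,\sqrt L)}{\sqrt{KL}}\le\frac{\sqrt{K/L}}{|\beta|}+L^{-1/4}.$$

Summing over dyadic $K\le L$, and then over $L$, gives $\lesssim\sqrt\ell$. □

## IV. POISSON BOUND

From now on $s\triangleq1-\lambda\in(0,1]$. Let $\kappa$ be the measure with mass $\sqrt s\,p(x)$ at $y=sx$, for $x\in\mathbb N_0$. By (8), every set $\{|\sqrt y-b|\le1\}$ has $\kappa$-mass $\lesssim1$. By (3), it follows that

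$$\int e^{-\psi(y,m)/2}\,d\kappa(y)\lesssim1\qquad(m>0).\tag{10}$$

Define

$$f_s(m)\triangleq\int e^{-\psi(y,m)}\,d\kappa(y)=\sqrt s\;\mathbb Ee^{\lambda\psi(Z_\mu,\mu)},\qquad\mu=m/s,\tag{11}$$

so that $\sup_mf_s(m)=\sqrt s\,e^{\Lambda(\lambda)}$. Let $Q_m$ be the probability measure $e^{-\psi(y,m)}d\kappa(y)/f_s(m)$. Put $U\triangleq(y-m)/\sqrt{1+m}$ and $V\triangleq\psi(y,m)$. By (3), $|y-m|\le2\sqrt{mV}+V$, so

$$|U|\le1+2V.\tag{12}$$

**Theorem IV.1** *Single-symbol Estimates*

There is a universal $m_0\in(0,1)$ such that, for all $s\in(0,1]$:

- (a) $f_s(m)\le1+C\lambda/(1+m)$ for all $m>0$.
- (b) $f_s(m)\le e^{-c\lambda}$ for $m\le m_0$.
- (c) $\sup_mf_s(m)\ge1+c\lambda$.
- (d) For $m\ge m_0/2$, under $Q_m$, the pair $(U,V)$ has third absolute moments at most $C$ and covariance matrix at least $c$ times the identity. Also $\mathbb EV\asymp1$.

*Proof. Theorem IV.1*

Simon [14] proved that $e^m-s\sum_{x\ge0}m^{sx}/\Gamma(sx+1)$ is completely monotone in $m$ for $0<s\le1$. In particular, it lies between $0$ and its value $\lambda$ at $m=0$. With $b(y)\triangleq\sqrt s\,p(y)/p(y/s)$, this reads

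$$1-\lambda e^{-m}\le\int b(y)e^{-\psi(y,m)}\,d\kappa(y)\le1.\tag{13}$$

For $y>0$ write $p(y)=(2\pi y)^{-1/2}e^{-r(y)}$, so that $b(y)=e^{r(y/s)-r(y)}$. Binet's formula

$$-r'(y)=\int_0^\infty\frac{2v\,dv}{(v^2+y^2)(e^{2\pi v}-1)}$$

gives $0<-r'(y)\le1/(12y^2)$, and $-r'(y)\gtrsim y^{-2}$ for $y\ge1$. Also $b\ge\sqrt s$, since $p$ decreases. Hence $0\le1-b(y)\lesssim\lambda/(1+y)$ for all $y\ge0$, and $1-b(y)\gtrsim\lambda/y$ for $y\ge1$.

(a) By (3), $1+m\le2(1+y)(1+\psi(y,m))$. So (10) gives $\int(1-b)e^{-\psi}d\kappa\lesssim\lambda/(1+m)$. Now add (13).

(b) Suppose $s\le1/2$. Then $\kappa[0,0.01]\le\sqrt s+\sqrt{0.02/\pi}<0.8$. For $m<0.01$, the rest of the integral (11) is $\lesssim e^{-\psi(0.01,m)/2}$ by (10). So $f_s(m)\le0.9$ for all small $m$.

Suppose $s>1/2$. Jensen's inequality gives $f_s(m)\le e^{-\lambda/2}(\mathbb Ee^{\psi(Z_\mu,\mu)/2})^{2\lambda}$, where $\mu\le2m$. The expectation equals $\sum_xp(x)e^{-\psi(x,\mu)/2}$, which tends to $1$ as $\mu\to0$. So $f_s(m)\le e^{-\lambda/4}$ for all small $m$.

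(c) Let $m\ge m_0/2$ and $I_j=\{y:2j+1\le U\le2j+2\}$ for $j=0,1,2$. On these intervals $y\asymp1+m$ and $V\lesssim1$. Each contains $\gtrsim\sqrt{1+m}/s$ atoms of $\kappa$, of mass $\gtrsim s/\sqrt{1+m}$ each. Thus $\kappa(I_j)\gtrsim1$ and $Q_m(I_j)\gtrsim1$. Using $I_0$ and (13),

$$f_s(m)\ge1-\lambda e^{-m}+c\lambda/(1+m).$$

Take $m$ to be a large constant.

(d) The moment bounds follow from (10), (12) and $f_s(m)\gtrsim1$. As a function of $U\in[1,6]$, $V$ has second derivative $(1+m)/y\gtrsim1$. Three points $(U,V)$, one from each $I_j$, therefore form a triangle of area $\gtrsim1$ and diameter $\lesssim1$. Its width is $\gtrsim1$ in every direction. Three independent draws form such a triangle with probability $\gtrsim1$, which gives the covariance bound. Finally, $1\lesssim(\mathbb EV^2)^2\le\mathbb EV\,\mathbb EV^3$. □

**Theorem IV.2** *Optimal Tilt*

We have $1/2<a<\infty$. For $t>ad$, the function $\lambda t-d\Lambda(\lambda)$ has a maximizer $\lambda\in(0,1)$, which satisfies

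$$s\asymp d/t,\qquad\lambda\asymp(t-ad)/t.\tag{14}$$

For this $s$, there are maximizers $m',m''\in[m_0,C]$ of $f_s$ with $\mathbb E_{Q_{m'}}V\le st/d\le\mathbb E_{Q_{m''}}V$. Every maximizer $m$ of $f_s$ satisfies $\mathbb E_{Q_m}y=m$.

*Proof. Theorem IV.2*

By (a)–(c), for $0<\lambda<1$ the supremum of $f_s$ is attained, and only in a fixed interval $[m_0,\bar m]$. The condition $f_s'(m)=0$ reads $\mathbb E_{Q_m}y=m$.

Locally in $\lambda$, therefore, $\Lambda$ is the maximum over a compact set of $\mu$ of the smooth convex functions $\Lambda_\mu(\lambda)=\ln\mathbb Ee^{\lambda\psi(Z_\mu,\mu)}$. Under $Q_{s\mu}$ we have $\Lambda_\mu'=\mathbb EV/s$ and $\Lambda_\mu''=\operatorname{Var}V/s^2$.

For $\lambda\le1/2$ we may take $\mu\in[m_0,2\bar m]$, where $\Lambda_\mu''\asymp1$ by (d). So $\Lambda(\lambda)-a'\lambda\asymp\lambda^2$, where $a'$ is the maximum of $\mathbb E\psi(Z_\mu,\mu)$ on that interval. Jensen's inequality gives $\Lambda(\lambda)\ge a\lambda$, so $a'=a$. Part (c) now gives $a>1/2$.

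Since $t>ad$ and $\Lambda(\lambda)\to\infty$ as $\lambda\to1$, a maximizer $\lambda\in(0,1)$ exists. There $t/d$ lies between the one-sided derivatives of $\Lambda$. By Danskin's formula, these are the least and greatest values of $\Lambda_\mu'(\lambda)$ over maximizing $\mu$. This supplies $m'$ and $m''$, and (d) gives $st\asymp d$.

If $\lambda\le1/4$, convexity gives

$$\frac{\Lambda(\lambda)-a\lambda}{\lambda}\le\frac td-a\le\frac{\Lambda(2\lambda)-2a\lambda}{\lambda},$$

so $t/d-a\asymp\lambda$. If $\lambda>1/4$, then $t/d-a\ge4\Lambda(1/4)-a\gtrsim1$, so $t-ad\asymp t$. Both cases give (14). □

## V. NON-UNIFORM BOUND

The next bound depends on $\mathbf w$. Its factor $s/(\lambda\sqrt k)$ is the gain over a Chernoff argument.

**Theorem V.1** *Non-uniform Sublevel-set Bound*

For $k\ge4$, $0<\lambda<1$, and all $N$, $t$ and positive $\mathbf w$,

$$\mathbb P\{T>t\}\lesssim\frac{s}{\lambda\sqrt k}\,s^{-d/2}e^{-\lambda t}\,\Pi,\qquad\Pi\triangleq\prod_{i=1}^k\max\{1,f_s(sNw_i)\}.\tag{15}$$

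*Proof. Theorem V.1*

We first show that, for every alphabet size $k\ge1$ and every interval $I$ of length $1/\lambda$,

$$\mathbb E\big[e^{\lambda T}\mathbb 1_{\{sT\in I\}}\big]\lesssim\frac{s^{-(k-1)/2}\,\Pi}{\lambda\sqrt k}.\tag{16}$$

This is trivial for $k=1$. Otherwise order the symbols so that $m_i=sNw_i$ is nonincreasing. Put $M=sN$, $\rho_i=\sqrt{1+m_i}$ and $V_i=\psi(y_i,m_i)$. By (7), the left side of (16) equals

$$\frac{s^{-k/2}}{p(N)}\int\mathbb 1_{\{\sum y_i=M,\ \sum V_i\in I\}}\,e^{-\sum V_i}\,d\kappa^{\otimes k}.\tag{17}$$

*Removing the constraint.* For every $z$,

$$\sum_{y_1+y_2=z}\kappa\{y_1\}\kappa\{y_2\}e^{-(V_1+V_2)/2}\lesssim s/\rho_1.\tag{18}$$

Indeed, without the exponential the sum is $\lesssim s$, which settles $m_1\le1$. For $m_1>1$, the terms with $y_1\le m_1/4$ have $V_1\ge m_1/4$ and contribute $\lesssim se^{-m_1/8}$. The others have $\kappa\{y_1\}\lesssim s/\sqrt{m_1}$, and (10) bounds the sum over $y_2$.

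Let $\mathbf S=\sum_{i\ge3}((y_i-m_i)/\rho_1,\ V_i)$, with independent $y_i\sim Q_{m_i}$. Let $q$ be the supremum of the probability that $\mathbf S$ lies in a translate of $[0,1]\times[0,1/\lambda]$.

Split (17) according to $j\le V_1+V_2<j+1$. On the $j$th piece, (12) and the constraint confine the first coordinate of $\mathbf S$ to $[-2j-4,2j+4]$. The second coordinate lies in a fixed interval of length $1+1/\lambda$. By (18), this piece of the integral is

$$\lesssim(s/\rho_1)\,e^{-j/2}(j+1)\,q\prod_{i\ge3}f_s(m_i).$$

Since $1/p(N)\lesssim\sqrt{M/s}$, inequality (16) follows once we show

$$\frac{\sqrt M}{\rho_1}\,q\prod_{i\ge3}f_s(m_i)\lesssim\frac{\Pi}{\lambda\sqrt k}.\tag{19}$$

Let $\mathcal G=\{i\ge3:m_i>m_0\}$.

*Case I: $|\mathcal G|<k/4$.* Part (b) bounds the product by $Ce^{-c\lambda k}\Pi$. Also $q\le1$ and $\sqrt M/\rho_1\le\sqrt k$. Since $\lambda ke^{-c\lambda k}\lesssim1$, we obtain (19).

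*Case II: $|\mathcal G|\ge k/4$.* By (d) and Taylor's formula, there is a universal $\eta>0$ such that, for $i\in\mathcal G$, the characteristic function of $(U,V)$ under $Q_{m_i}$ has modulus at most $e^{-c(\theta^2+\tau^2)}$ on $[-\eta,\eta]^2$.

Esseen's inequality [15, Lemma 7.17] bounds the probability of any unit square by a constant depending on $\eta$, times the integral of the modulus of the characteristic function over $[-\eta,\eta]^2$. Thus

$$q\lesssim\frac1\lambda\int_{[-\eta,\eta]^2}\exp\Big(-c\theta^2\sum_{i\in\mathcal G}\frac{\rho_i^2}{\rho_1^2}-c\tau^2|\mathcal G|\Big)d\theta\,d\tau\lesssim\frac{\rho_1}{\lambda\sqrt k\,\big(\rho_1^2+\sum_{\mathcal G}\rho_i^2\big)^{1/2}}.$$

Moreover $M\le2m_1+\sum_{\mathcal G}m_i+km_0\lesssim\rho_1^2+\sum_{\mathcal G}\rho_i^2$. This proves (19), and hence (16).

*From intervals to the tail.* Now let $k\ge4$, and merge four symbols into one. The chain rule gives $T=T^{(1)}+T^{(2)}$, where $T^{(1)}$ is the statistic of the merged sample on $k-3$ symbols. Given the merged counts, $T^{(2)}$ is the statistic of a four-symbol sample, or zero if that sample is empty.

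Put $v=t-T^{(1)}$. By Theorem III.1 for $v\ge0$, and trivially for $v<0$,

$$\mathbb P\{T>t\mid T^{(1)}\}\lesssim s^{-1/2}e^{-\lambda v}e^{-\lambda s|v|/2}.$$

Here we used $\sqrt{1+v}\,e^{-sv/2}\lesssim s^{-1/2}$ for $v\ge0$. Split the range of $sv$ into intervals of length $1/\lambda$, and apply (16) to $T^{(1)}$ on each. The last exponential makes the sum geometric. By (a), the merged symbol contributes only a bounded factor to $\Pi$. This gives (15). □

## VI. OPTIMAL SUBLEVEL-SET BOUND

**Theorem VI.1** *Optimal Sublevel-set Bound*

There are universal constants $c,C,C_0>0$ such that, for all $k\ge2$ and $t\ge0$,

$$\delta^*(N,k,t)\le C\,B_k(t)\qquad\text{for every }N\ge1,\tag{20}$$

$$\delta^*(N,k,t)\ge c\,B_k(t)\qquad\text{for every }N\ge C_0(k+t).\tag{21}$$

As a corollary we obtain a Sanov bound: any region disjoint from $\Gamma_\xi(\mathbf w)$ contains $\hat{\mathbf w}$ with probability at most $CB_k(N\xi)$.

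*Proof. Theorem VI.1*

*Upper bound.* For $k=2$, two halfspace (Chernoff) bounds give $2e^{-t}$. For $k=3$, use Theorem III.1. For $k\ge4$, parts (a) and (c) give $\Pi\le(\sup f_s)^k\lesssim s^{d/2}e^{d\Lambda(\lambda)}$. So, for all $t$ and $0<\lambda<1$,

$$\mathbb P\{T>t\}\lesssim\frac{s}{\lambda\sqrt d}\,e^{d\Lambda(\lambda)-\lambda t}.\tag{22}$$

If $t\ge ad+\sqrt d$, take the optimal tilt. By (14), $s/(\lambda\sqrt d)\asymp\sqrt d/(t-ad)$, so the right side of (22) is $\asymp B_k(t)$.

At $t=ad+\sqrt d$ we have $d\Lambda^*(t/d)\le\lambda(t-ad)\lesssim1$. Thus $B_k\gtrsim1$ on $[0,ad+\sqrt d]$, and (20) is trivial there.

*Reduction of the lower bound.* We always have $B_k(t+1)\ge B_k(t)/(2e)$. It therefore suffices to find $\mathbf w$ with $\mathbb P\{T\ge t\}\gtrsim B_k(t)$, assuming $t\ge1$ if $k\le3$, and $t\ge ad+\sqrt d$ if $k\ge4$.

*Two and three symbols.* Choose $w_1$ with $(1-w_1)^N=e^{-t}$. For $k=2$, the event $X_1=0$ has probability $e^{-t}$ and gives $T=t$.

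For $k=3$, also take $w_2=w_3$, and put $\mu=Nw_1\in[t/2,t]$. Merging symbols 2 and 3 gives $T=T^{(1)}(X_1)+T^{(2)}$, with $T^{(1)}(0)=t$. On $(0,\mu]$ the derivative of $T^{(1)}$ lies between $\ln(x/(2\mu))$ and $0$. Hence

$$0\le v_x\triangleq t-T^{(1)}(x)\le\min\{t,\ x\ln(2e\mu/x)\}.$$

Given $X_1=x\le\mu$, the term $T^{(2)}$ is the statistic of a fair binomial with $n\ge N/2$ trials. As a function of the count, it vanishes together with its derivative at $n/2$, and has second derivative $\asymp1/n$ on $[n/2,3n/4]$. For large $C_0$, it therefore lies in $[v_x,v_x+1]$ at $\gtrsim\sqrt{n/(1+v_x)}$ integers. By (7), each of these has probability $\gtrsim n^{-1/2}e^{-v_x}$.

Since $\mathbb P\{X_1=x\}\ge p(x)e^{-T^{(1)}(x)}$, we conclude that

$$\mathbb P\{T\ge t\}\gtrsim e^{-t}\Big(1+\sum_{1\le x\le\mu}\frac1{x\sqrt{\ln(2e\mu/x)}}\Big)\gtrsim e^{-t}\sqrt{\ln(e+t)}.$$

*Four or more symbols.* We use $d$ rare symbols and one common symbol. Take $\lambda,s,m',m''$ from Theorem IV.2, and choose $m_1,\ldots,m_d\in\{m',m''\}$. Under $Q=\bigotimes_{i\le d}Q_{m_i}$, put

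$$V=\sum_{i\le d}\psi(y_i,m_i),\qquad W=\sum_{i\le d}(y_i-m_i),\qquad M=\sum_{i\le d}m_i\asymp d.$$

The summands of $W$ have mean zero and bounded variance. Switching the $m_i$ one at a time changes $\mathbb EV$ in bounded steps. We can therefore arrange either $\mathbb EV\in[st,st+C]$ or $\mathbb EV\in[st-C,st]$.

There are universal $\varepsilon\in(0,1]$, $R$ and $R'$ such that, for either sign and all $1\le\ell\le\sqrt d$,

$$Q(A)\gtrsim\ell/\sqrt d,\qquad A\triangleq\{\varepsilon\le\pm(V-\mathbb EV)\le R\ell,\ |W|\le R'\sqrt d\}.\tag{23}$$

To prove this, first ignore $W$. By (d) and the Berry–Esseen theorem, the condition on $V$ has probability at least $c\min\{1,R\ell/\sqrt d\}-C/\sqrt d$. This suffices when $R$ is large and $d$ exceeds a constant $d_0$.

For $d\le d_0$, the centered variable $\pm(V-\mathbb EV)$ has variance $\gtrsim1$ and bounded third moment, so its positive part has mean $\gtrsim1$. By the Paley–Zygmund inequality, it exceeds some universal $\varepsilon$ with probability $\gtrsim1$. Chebyshev's inequality handles the upper limit after $R$ is increased.

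To include $W$, split the indices into two nearly equal halves. If $|W|>R'\sqrt d$, then one half contributes more than $R'\sqrt d/2$ in absolute value. This has probability $\lesssim R'^{-2}$. Conditionally on that half, Berry–Esseen for the other half bounds the probability of the condition on $V$ by $CR\ell/\sqrt d$. A large $R'$ gives (23).

Next put $m_k=sN-M$. By (14), $sN\gtrsim C_0d$, so $m_k/d$ can be made as large as we wish. For $0\le h\le H\triangleq\eta/\sqrt d$, define $\mathbf w^h$ by

$$sNw_i^h=(1+h)m_i\quad(i\le d),\qquad sNw_k^h=m_k-hM.$$

The constant $\eta\ge1$ is fixed below. We then take $C_0$ so large that $m_k-HM\ge M$, and that $|W|\le m_k$ and $W^2/m_k\le\varepsilon$ on $A$.

Each $\mathbf y\in A$ defines a count vector, with $x_i=y_i/s$ for $i\le d$ and $x_k=(m_k-W)/s$. Its statistic $T^h$ under $\mathbf w^h$ satisfies

$$sT^h=V+hM-(M+W)\ln(1+h)+\psi(m_k-W,\ m_k-hM).\tag{24}$$

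In particular, $V\le sT^0\le V+\varepsilon$ by (3). Since $p(x_k)\ge p(N)$ and each $m_i$ with $i\le d$ maximizes $f_s$, equation (7) gives

$$\mathbb P_{\mathbf w^h}\{\mathbf X=\mathbf x\}\ge Q\{\mathbf y\}\exp\big(d\Lambda(\lambda)+V-T^h\big).\tag{25}$$

*Case I: $s\ge1/2$.* Take $\mathbb EV\in[st,st+C]$, the plus sign, and $\ell=\min\{1/\lambda,\sqrt d\}$. On $A$ we have $T^0\ge t$ and

$$T^0-V\le(\lambda V+\varepsilon)/s\le\lambda t+C.$$

Summing (25) over $A$ and using (14), we obtain

$$\mathbb P_{\mathbf w^0}\{T\ge t\}\gtrsim\frac{\ell}{\sqrt d}\,e^{d\Lambda(\lambda)-\lambda t}\gtrsim B_k(t).$$

*Case II: $s<1/2$.* Take $\mathbb EV\in[st-C,st]$, the minus sign, and $\ell=1$. On $A$ we have $V\ge st-C$ and $T^0\le t$. We now move $T^h$ across $[t,t+1]$ by varying $h$.

Put $g=d(H-\ln(1+H))$, so that $g\gtrsim\eta$. Since $\ln(1+H)\le\sqrt{2g/d}$, equation (24) gives

$$sT^H\ge V+m_0g-R'\sqrt{2g}.$$

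Fix $\eta$ so large that this forces $T^H\ge t+1$ on $A$. Differentiating (24) gives

$$|\partial_h(sT^h)|\le|hM-W|\Big(1+\frac{M}{m_k-hM}\Big)\lesssim\sqrt d.$$

Thus, for each $\mathbf y\in A$, the set of $h$ with $t\le T^h\le t+1$ fills a fraction $\gtrsim s$ of $[0,H]$. On that set $V-T^h\ge-\lambda t-C$. Averaging (25) over $h$ and summing over $A$ yields

$$\frac1H\int_0^H\mathbb P_{\mathbf w^h}\{T\ge t\}\,dh\gtrsim\frac{s}{\sqrt d}\,e^{d\Lambda(\lambda)-\lambda t}\asymp B_k(t).$$

Some $\mathbf w^h$ does at least as well as the average. □

We now compare with earlier work. Let $\xi^*$ be the smallest size that gives confidence $1-\delta$ for every $\mathbf w$. Assume that $\delta$ is below a small universal constant and that $N\ge C(k+\ln(1/\delta))$.

- **Fixed $k\ge4$.** Since $\Lambda(\lambda)+\frac12\ln s$ is bounded, $B_k(t)$ has order $t^{(k-3)/2}e^{-t}$ as $t\to\infty$. Up to a term bounded in terms of $k$,
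$$N\xi^*=\ln\frac1\delta+\frac{k-3}{2}\ln\ln\frac1\delta.$$
Bound (6) has $k-1$ in place of $(k-3)/2$. The bound of [2] has leading coefficient $3/2$ and grows with $N$.

- **Fixed $\delta$.** Here $N\xi^*=ak+O(\sqrt k)$, with a constant depending on $\delta$. The leading term is $k$ in (6), and at least $\frac k2\ln k$ in [2]. Since $a>1/2$, the chi-square value $k/2$ is not uniformly valid.

- **Three symbols.** Here $N\xi^*=\ln\frac1\delta+\frac12\ln\ln\ln\frac1\delta+O(1)$. A bound of the form $C(k)e^{-t}$ would follow from [3, Conjecture 1] and was anticipated in [5]. The chi-square limit excludes it for $k\ge4$, but is consistent with it for $k=3$. Theorem VI.1 excludes that case too.

## VII. TIME-UNIFORM BOUND

Theorem VI.1 needs no iterated logarithm of $N$. Such a term does appear when one guarantee must cover all sample sizes. Put $G(t)\triangleq t^{d/2}e^{-t}/\Gamma(d/2)$ and $G(\infty)=0$.

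**Theorem VII.1** *Time-uniform Sublevel-set Bound*

Let $k\ge4$, and let $ad+\sqrt d\le t_1\le t_2\le\cdots\le\infty$ with $t_1$ finite. For every $\mathbf w$,

$$\mathbb P\{\exists N\ge1:T_N>t_N\}\lesssim k^2t_1B_k(t_1)+\sum_{N\ge1}\frac{G(t_N)}N.\tag{26}$$

In particular, for every $t\ge ad+\sqrt d$,

$$\mathbb P\big\{\exists N\le\exp(e^{ck}):T_N>t+C\sqrt{t\ln t}\big\}\le B_k(t).\tag{27}$$

*Proof. Theorem VII.1*

The sequence $T_N/N$ is a reverse submartingale [11, Thm. 4]. For fixed $n$ and $t$, so is $R_N=(nT_N/N-t+2)_+$. The reverse maximal inequality [11, Thm. 2] gives $\mathbb P\{\exists N\ge n:R_N\ge1\}\le\mathbb ER_n$. Therefore

$$P(n,t)\triangleq\mathbb P\{\exists N\in[n,n(1+1/t)]:T_N>t\}\le\int_{t-2}^\infty\mathbb P\{T_n>u\}\,du.$$

Fix $j\in\mathbb N_0$ and put $t=t_1+j$. Let $\lambda_1$ be the optimal tilt at $t_1$, so that $\lambda_1\gtrsim k^{-1/2}$ by (14). Integrating (22) gives

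$$P(n,t)\lesssim\lambda_1^{-1}e^{-\lambda_1j}B_k(t_1).\tag{28}$$

Alternatively, integrate (15) with $s=d/(2t)$, for which $\lambda\ge1-1/(2a)\gtrsim1$. Stirling's formula and parts (a) and (b) give

$$P(n,t)\lesssim e^{C\sigma_n}\frac{G(t)}t,\qquad\sigma_n\triangleq\sum_i\frac{\mathbb 1_{\{snw_i>m_0\}}}{snw_i}.\tag{29}$$

The set $\mathcal N_j=\{N:t\le t_N<t+1\}$ is an interval of integers. We may assume it is finite, since otherwise the series in (26) diverges. Cover it by blocks $[n,n(1+1/t)]$, each starting at the first uncovered integer.

Consecutive starting points have ratio above $1+1/t$. Hence the number of blocks after the first is $\lesssim t\sum_{N\in\mathcal N_j}1/N$. Also, a geometric series shows that the sum of $\sigma_n$ over the starting points is at most $k(1+t)/m_0$.

Apply (28) to the first block and to the $O(kt)$ blocks with $\sigma_n>1$. Apply (29) to the rest. Since $G(t)\le eG(t_N)$ on $\mathcal N_j$, the probability of an exceedance in $\mathcal N_j$ is

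$$\lesssim k(t_1+j)\lambda_1^{-1}e^{-\lambda_1j}B_k(t_1)+\sum_{N\in\mathcal N_j}\frac{G(t_N)}N.$$

Summing over $j$ proves (26).

For (27), part (c) gives $\Lambda(\lambda)\ge-\frac12\ln(1-\lambda)+b\lambda$ for a universal $b>0$. In particular $a\ge\frac12+b$. Put $J(v)=v-\frac d2-\frac d2\ln(2v/d)$. For $t\ge ad$,

$$d\Lambda^*(t/d)\le J(t-bd)\le J(t)-cd,$$

because $J$ increases on $[d/2,\infty)$ and $J'\ge b/(1+b)$ on $[t-bd/2,t]$. Hence

$$G(t)\asymp\sqrt d\,e^{-J(t)}\lesssim e^{-cd}\,tB_k(t).$$

Take $t_N=t+\Delta$ for $N\le\exp(e^{ck})$, with $c$ small, and $t_N=\infty$ afterwards. The right side of (26) is then $\lesssim k^2(t+\Delta)B_k(t+\Delta)$.

The optimal tilt at $t+\Delta/2$ is a subgradient of $v\mapsto d\Lambda^*(v/d)$ there, and by (14) it is $\gtrsim\Delta/(t+\Delta)$. Thus

$$B_k(t+\Delta)\le B_k(t)e^{-c\Delta^2/(t+\Delta)}.$$

Since $k\lesssim t$, the choice $\Delta=C\sqrt{t\ln t}$ with $C$ large proves (27). □

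By (27), a lower-order enlargement of the optimal sublevel-set remains valid up to a horizon that is doubly exponential in $k$.

For an infinite horizon and any $\epsilon>0$, (26) gives confidence $1-\delta$ with

$$t_N=\ln\ln N+\Big(\frac{k+1}2+\epsilon\Big)\ln\ln\ln N+C(k,\epsilon,\delta)\qquad(N\ge16),$$

and $t_N=t_{16}$ for smaller $N$. The coefficient of $\ln\ln N$ cannot be lowered, by the law of the iterated logarithm for a single count.

## VIII. CONCLUSIONS

We determined the worst-case failure probability of the KL sublevel-set up to universal factors, for every alphabet size and every $N\ge C_0(k+t)$. In that range, no uniform PAC bound can improve on (20) by more than a constant factor. For $k\ge4$, the worst case is attained, up to such a factor, by one common symbol together with $k-1$ rare ones.

Three questions remain open:

1. We have not evaluated the universal constants. For a numerical guarantee at small $k$ and moderate $\delta$, the bounds of [4], [5] remain the ones to use.
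2. For $N<C_0(k+t)$, bound (20) is valid but need not be tight.
3. We do not claim that the factor $k^2t_1$ in (26) is optimal.

## REFERENCES

[1] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, Wiley, 1991.

[2] M. A. Tope and J. M. Morris, "Improvements to Sanov and PAC sublevel-set bounds for discrete random variables."

[3] J. Mardia, J. Jiao, E. Tánczos, R. D. Nowak and T. Weissman, "Concentration inequalities for the empirical distribution of discrete distributions: beyond the method of types," *Information and Inference*, vol. 9, pp. 813–850, 2020.

[4] R. Agrawal, "Finite-sample concentration of the multinomial in relative entropy," *IEEE Trans. Inf. Theory*, vol. 66, pp. 6297–6302, 2020.

[5] F. R. Guo and T. S. Richardson, "Chernoff-type concentration of empirical probabilities in relative entropy," *IEEE Trans. Inf. Theory*, vol. 67, pp. 549–558, 2021.

[6] A. Bhatt and A. Pensia, "Sharp concentration inequalities for the centered relative entropy," arXiv:2109.09028, 2021.

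[7] R. Agrawal, "Finite-sample concentration of the empirical relative entropy around its mean," arXiv:2203.00800, 2022.

[8] S. S. Wilks, "The large-sample distribution of the likelihood ratio for testing composite hypotheses," *Ann. Math. Statist.*, vol. 9, pp. 60–62, 1938.

[9] W. Hoeffding, "Asymptotically optimal tests for multinomial distributions," *Ann. Math. Statist.*, vol. 36, pp. 369–401, 1965.

[10] W. C. M. Kallenberg, "On moderate and large deviations in multinomial distributions," *Ann. Statist.*, vol. 13, pp. 1554–1580, 1985.

[11] T. Manole and A. Ramdas, "Martingale methods for sequential estimation of convex functionals and divergences," arXiv:2103.09267, version of January 2023.

[12] R. R. Bahadur and R. Ranga Rao, "On deviations of the sample mean," *Ann. Math. Statist.*, vol. 31, pp. 1015–1027, 1960.

[13] S. W. Graham and G. Kolesnik, *Van der Corput's Method of Exponential Sums*, Cambridge University Press, 1991.

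[14] T. Simon, "Mittag-Leffler functions and complete monotonicity," *Integral Transforms Spec. Funct.*, vol. 26, pp. 36–50, 2015.

[15] T. Tao and V. Vu, *Additive Combinatorics*, Cambridge University Press, 2006.
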